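\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\emph{Proof. }}{\hfill $\Box$\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Six Samples per Period: Lower Error Bounds for\\ Interpolatory Derivative Formulas on Irregular Stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward-difference formulas of increasing order converge on all signals of a given bandwidth only if there are at least six samples in the shortest period. Bard and Basyrov analyzed the corresponding formulas for irregular sample times, and we ask whether such times can lower the number six. We allow every real stencil whose sampling rate, measured over intervals containing the present, is at most $1/h$. For every fixed order of derivative and any bounded number of future samples, the answer is no. We also find what access to the future is worth. Suppose the bandwidth is $\theta/h$ with $\pi/3<\theta<\pi$, and that $p\ge1$ future samples and an unlimited past are available. Then the least worst-case error of these formulas on signals of unit energy has exact order $p^{-2}(2\sin(\theta/2)-1)^p$. When the number of past samples is limited too, we determine the least error up to a polynomial factor for each $0<\theta<\pi$.
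\end{abstract}

\emph{MSC2020 Subject Classification:} 65D25, 65D05, 30E10, 94A20.

\section{Introduction}

The derivative of a signal can be estimated in real time by truncating
$$ hf'(t)=\nabla f(t)+\tfrac12\nabla^2f(t)+\tfrac13\nabla^3f(t)+\cdots \hspace{0.4in}\mbox{(the ``backward difference'' series)}$$
where $\nabla f(t)=f(t)-f(t-h)$. On a sinusoid of frequency $\omega$, each $\nabla$ multiplies the amplitude by $|2\sin(\omega h/2)|$. The series therefore handles all frequencies up to $\Omega$ only if
$$ \Omega h\le \pi/3 \hspace{0.4in}\mbox{(the ``six samples per period'' rule)}$$
which asks for three times the Nyquist rate.

Bard [1] gave an algorithm that builds a formula for $f^{(k)}(t)$ from samples at arbitrary times $t+\delta_jh$. Bard and Basyrov [2] bounded its error in terms of the spread and separation of the $\delta_j$, and found the leading error term as $h\to0$. In real-time work, however, $h$ is often fixed by the instrument, and what one can choose is the stencil. Can a well-chosen irregular stencil beat the six-sample rule?

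There is reason to hope so. For $k=1$ and the nodes $0,-1,-4,\ldots,-q^2$, the weight at $-j^2\ne0$ has modulus $2j^{-2}\binom{2q}{q+j}/\binom{2q}{q}\le2j^{-2}$. The exponential growth of the backward differences has disappeared, at every frequency.

Nevertheless, the rule survives. We consider all stencils that obey the rate limit of Section~2.2, which include all those with samples at least $h$ apart. If $\Omega h>\pi/3$ and the number of future samples is bounded, no sequence of the resulting formulas converges on every signal in the band (Theorem~1). Theorem~2 estimates the least possible error with $p$ future and $q$ past samples. In particular, for $\pi/3<\Omega h<\pi$ and an unlimited past, that error has exact order
$$ p^{-2}\bigl(2\sin(\Omega h/2)-1\bigr)^p $$
on signals of unit energy (Theorem~3).

For equally spaced samples the rule is classical. It appears in the prediction formula of Wainstein and Zubakov [3], and for interpolation in Trefethen and Weideman [4], who point out that it is much older. Weights that give up polynomial exactness can do better; see Mugler and Splettst\"osser [5]. Indeed, optimal extrapolation from equally spaced past samples converges whenever $\Omega h<\pi$, and Huang and Zhang [6] have recently studied its rate. Thus our obstruction is not a lack of information. Nor is it one of stability, as in Platte, Trefethen and Kuijlaars [7], since our data are exact and our weights may be of any size.

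To our knowledge, the lower bounds for irregular stencils are new. Their source is Lemma~1, which bounds the error from \emph{below} using only absolute values along a path. Its proof borrows the classical Hermite--Biehler device of dividing by $V'-iV$, for which see Levin [8].

\section{Initial Calculations}

Fix $k\ge1$. A \emph{stencil} $\vec\delta$ consists of $n>k$ distinct real \emph{nodes} $\delta_1,\ldots,\delta_n$. The algorithm of [1, 2] returns the unique weights such that
\begin{equation}\label{eq:moments}
\sum_{j=1}^n c_j\delta_j^{\,l}=\begin{cases}k! & l=k\\ 0& l\ne k\end{cases}
\end{equation}
for $0\le l<n$. Equivalently, it differentiates the interpolating polynomial. The error is
$$ R=f^{(k)}(t)-\frac1{h^k}\sum_{j=1}^nc_jf(t+\delta_jh). $$
More generally, real weights have \emph{defect at most $d$} if \eqref{eq:moments} holds for $0\le l<n-d$. This leaves up to $d$ parameters free for tuning. Unless a defect is mentioned, $d=0$.

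\subsection{The Error on a Band-Limited Signal}

Let $\mathcal B_\Omega$ be the space of signals $f(t)=\int_{-\Omega}^\Omega a(\omega)e^{-i\omega t}\,d\omega$ with $a\in L^2$. Put $\theta=\Omega h$, write $\|\cdot\|$ for the norm of $L^2(0,\theta)$, and set
$$ F(\tau)=(-i\tau)^k-\sum_{j=1}^nc_je^{-i\tau\delta_j},\qquad E=\|F\|. $$
Then
\begin{equation}\label{eq:R}
R=\frac1{h^k}\int_{-\Omega}^{\Omega}a(\omega)F(\omega h)e^{-i\omega t}\,d\omega .
\end{equation}
By Plancherel's theorem, the largest value of $|R|$ over $f\in\mathcal B_\Omega$ with $\int|f|^2=1$ is $\pi^{-1/2}h^{-k-1/2}E$. It is therefore $E$ that we will bound.

\subsection{Admissible Stencils}

Some limit on the sampling rate is needed, because shrinking a stencil amounts to decreasing $h$. We call a stencil \emph{admissible} if every closed interval $I$ containing $0$ holds at most $|I|+1$ nodes. Every stencil with separation $\epsilon=\min_{i\ne j}|\delta_i-\delta_j|\ge1$ is admissible, and so is every integer stencil. Admissible nodes may also come in tight bunches and reach arbitrarily far back.

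Let $\mathcal E(p,q)$ be the infimum of $E$ over all admissible stencils with at most $p$ positive and at most $q$ negative nodes. By reflection we may assume $p\le q$. We also assume $q\ge k$. The number $p$ is finite, but $q=\infty$ is allowed.

\subsection{A Rational Function}

Define
$$ W(z)=\prod_{j=1}^n(z-\delta_j)=\sum_{j=0}^nw_jz^j, $$
so that $w_j=(-1)^{n-j}\sigma_{n,n-j}(\vec\delta)$, where $\sigma_{n,l}$ is the elementary symmetric polynomial of degree $l$. Define a polynomial $S$ by
$$ \frac{k!\,S(z)}{z^{k+1}W(z)}=\frac{k!}{z^{k+1}}-\sum_{j=1}^n\frac{c_j}{z-\delta_j}. $$
Clearing denominators shows that $S\equiv W \pmod{z^{k+1}}$. If the defect is at most $d$, then \eqref{eq:moments} makes the right side $O(z^{d-n-1})$ at infinity, so $\deg S\le k+d$. In particular,
$$ S(z)=w_0+w_1z+\cdots+w_kz^k\qquad\mbox{when } d=0 . $$
For any defect, taking residues inside a large circle gives
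\begin{equation}\label{eq:F}
F(\tau)=\frac{k!}{2\pi i}\oint\frac{S(z)}{z^{k+1}W(z)}\,e^{-i\tau z}\,dz .
\end{equation}

\section{Explicit Estimates for an Arbitrary Stencil}

We first turn \eqref{eq:F} into a lower bound involving an integral along a path. We then estimate $W$ and $S$, and finally choose a path that suits all admissible stencils.

\subsection{Some Useful Notation}

Except in Theorem~1, we assume $0<\theta<\pi$. We write $z=x+iy$ and $s=2\sin(\theta/2)$, so that $s>1$ exactly when $\theta>\pi/3$. When $s\le1$ we require $q<\infty$. With the convention $0^0=1$, put
\begin{equation}\label{eq:Lambda}
b=\begin{cases}\min\{q,\ p/(s-1)\}&s>1\\ q&s\le1\end{cases}
\qquad m=p+b,\qquad \Lambda=\frac{s^m\,p^p\,b^b}{m^m}.
\end{equation}
Since $s<2$, we have $p\le b\le q$.

For a polynomial $P=\sum a_jz^j$, let $P^\sharp(r)=\sum|a_j|r^j$. Put $N=|w_0|+|w_1|$, which is positive because the nodes are distinct. Let $D$ be the larger of $1$ and the $k$th smallest of the numbers $|\delta_j|$. Finally, define
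$$ U(z)=\int_{-q}^{p}\log^+\Bigl|1-\frac zu\Bigr|\,du . $$
When $q=\infty$ we use $U$ only for $x<0$, where the integrand vanishes for all large negative $u$.

The letters $C$ and $\eta$ denote large and small positive constants, which may change from line to line. Unless otherwise stated, they depend only on $k$, $d$ and $\theta$.

\subsection{A Lower Bound Along a Path}

\begin{lemma}
Let $V$ be a polynomial with only real zeros, and let $S\ne0$ be any polynomial with $\deg S\le K$ and $\deg S<\deg V$. Put
$$ G(\tau)=\frac1{2\pi i}\oint\frac{S(z)}{V(z)}e^{-i\tau z}\,dz, $$
where the contour surrounds the zeros of $V$. Let $\Gamma$ be a piecewise smooth path from $z_0$ to infinity that avoids the zeros of $S$, and on which $y\ge1$ and $|z|/y$ is bounded. Then
$$ 1\le3^K(\theta+K+1)\,\|G\|\left(\frac{|V(z_0)|}{|S(z_0)|}+\int_\Gamma\frac{e^{-\theta y}}{\sqrt y}\bigl(|V(z)|+|V'(z)|\bigr)\frac{S^\sharp(|z|)}{|S(z)|^2}\,|dz|\right). $$
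\end{lemma}

The constant does not depend on the number or position of the zeros of $V$. The proof is in Appendix~A.

\subsection{The Sizes of $W$ and $S$}

\begin{lemma}
Consider an admissible stencil with at most $p$ positive and $q$ negative nodes. There is an $x_0\in\{-\frac14,\frac14\}$ such that, whenever $|z|\ge2$ and $x\le-1$,
$$ |W(z)|\le CN\Bigl(1+\frac{|z|}{p+1}\Bigr)^4\exp\bigl(U(z-x_0)-\eta\min\{D,|z|,q\}\bigr). $$
\end{lemma}

\begin{lemma}
Let the weights have defect at most $d$. Suppose that $|z|\ge1$ and that $z$ is at distance at least $1$ from every zero of $S$. Then
$$ \frac{S^\sharp(|z|)}{|S(z)|^2}\le\frac CN\,|z|^{3(k+d)} . $$
If moreover $d=0$ and $|z|\le C_0y$, then, with $C$ depending also on $C_0$,
$$ \frac{S^\sharp(|z|)}{|S(z)|^2}\le\frac CN\,|z|^{1-k}\min\{D,|z|\}^{4k} . $$
\end{lemma}

These two lemmas are proved in Appendices~B and~C.

\subsection{A Hyperbola}

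For $y>0$ define
$$ \xi(y)=\min\left\{\frac{\sqrt{p^2+3y^2}-p}{3},\ \frac{q-p}2\right\},\qquad\gamma(y)=-\xi(y)+iy,\qquad\Phi(y)=U(\gamma(y))-\theta y . $$
The path $\gamma$ follows the hyperbola $y^2=2p\xi+3\xi^2$ until it is above the midpoint of $[-q,p]$, and then rises vertically. The function $\xi$ has Lipschitz constant $1/\sqrt3$. For $p=0$ the hyperbola becomes a ray making the angle $\pi/3$ with the negative axis, and this angle is the threshold in the six-sample rule.

\begin{lemma}
The following hold for $y>0$.
\begin{enumerate}
\item We have $|\Phi'(y)|\le\pi$, and $U(\gamma(y)-\ell)\le U(\gamma(y))+\ell\log\frac{p+2y+\ell}{y}$ for $\ell\ge0$.
\item We have $\Phi(y)\le-\log\Lambda-\eta\max\{0,\,y-Cm\}$.
\item Suppose $p\ge1$ and $b\le Lp$, and put $y_*=\frac m2\cot\frac\theta2$. Then, with $\eta$ depending also on $L$,
$$\Phi(y)\le-\log\Lambda-\eta\min\{(y-y_*)^2/p,\ |y-y_*|\}.$$
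\end{enumerate}
\end{lemma}

The proof is in Appendix~D.

\section{Error Bound Theorems}

\subsection{A Particular Integral}

The preceding lemmas combine into a lower bound in which the stencil appears only through $p$ and $q$. Put
$$ M(y)=\frac y{p+1}+\frac{p+1}y . $$

\begin{lemma}
Every admissible stencil with at most $p$ positive and $q$ negative nodes satisfies
\begin{equation}\label{eq:main}
1\le CE\int_3^\infty y^{3/2}M(y)^Ce^{\Phi(y)}\,dy .
\end{equation}
For weights of defect at most $d$ on such a stencil, the function $F_1(\tau)=\int_0^\tau F(u)\,du$ satisfies
\begin{equation}\label{eq:defect}
1\le C\|F_1\|\int_3^\infty y^{C}M(y)^Ce^{\Phi(y)}\,dy .
\end{equation}
\end{lemma}

The matching upper bounds will come from equal spacing.

\begin{lemma}
If the nodes form an arithmetic progression with difference $1$, then
$$ E\le C\,\frac{s^{n-1}}{(n-1)!}\sum_{j=0}^k\frac{|w_{k-j}|}{n^{j+3/2}}, $$
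and $\max_{[0,\theta]}|F|$ is at most $\sqrt n$ times the right side.
\end{lemma}

The proofs are in Appendices~E and~F.

\subsection{Error Term Estimates}

The first part of the next theorem is the classical case, included to show that the second part is sharp.

\begin{theorem}
Fix $k\ge1$, $p\ge0$, $d\ge0$ and $\Omega,h>0$.
\begin{enumerate}
\item If $\Omega h\le\pi/3$, then the algorithm's formulas on $0,-1,\ldots,-(n-1)$ have $E\to0$ as $n\to\infty$.
\item Let $\Omega h>\pi/3$. Take any sequence of admissible stencils with at most $p$ positive nodes, carrying any weights of defect at most $d$. Then there is an $f\in\mathcal B_\Omega$ for which the formulas at $t=0$ do not converge to $f^{(k)}(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $w_0=0$, and $|w_j|\le(n-1)!\,(1+\log n)^{j-1}$ for $j\ge1$. Since $s\le1$, Lemma~6 gives $E\le Cn^{-3/2}(1+\log n)^{k-1}$.

In the second case we may decrease $\Omega$ so that $\pi/3<\theta<\pi$. Suppose that the formulas converge for every $f$. By \eqref{eq:R}, the functions $F$ tend weakly to $0$ in $L^2(0,\theta)$, and so their norms are bounded. The functions $F_1$ are then uniformly bounded and tend to $0$ pointwise, whence $\|F_1\|\to0$. Now apply \eqref{eq:defect} with $q=\infty$. The integral there is the same for every member of the sequence, and it is finite by Lemma~4(2). This is a contradiction.
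\end{proof}

\begin{theorem}
Let $k\ge1$, $0<\theta<\pi$ and $q\ge\max\{p,k\}$, with $q$ finite if $\theta\le\pi/3$. With $b,m,\Lambda$ as in \eqref{eq:Lambda} and $C=C(k,\theta)$,
\begin{equation}\label{eq:general}
(m+2)^{-C}\Lambda\le\mathcal E(p,q)\le(m+2)^C\Lambda .
\end{equation}
If in addition $p\ge1$ and $b\le Lp$, then with $C=C(k,\theta,L)$,
\begin{equation}\label{eq:sharp}
C^{-1}p^{-2}\Lambda\le\mathcal E(p,q)\le Cp^{-2}\Lambda .
\end{equation}
Both upper bounds are achieved by equally spaced stencils.
\end{theorem}

\begin{proof}
By Lemma~4(2), the integral in \eqref{eq:main} is at most $(m+2)^C/\Lambda$. This gives the lower bound in \eqref{eq:general}. If $p\ge1$ and $b\le Lp$, then $y_*$ is comparable to $p$, so $M$ is bounded on $[y_*/2,2y_*]$. By Lemma~4(3), that interval contributes at most $Cp^{3/2}p^{1/2}/\Lambda$ to the integral, and the rest contributes at most $Cp^Ce^{-\eta p}/\Lambda$. This gives the lower bound in \eqref{eq:sharp}.

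For the upper bounds, take the nodes $l-v$ for integers $-B\le l\le p$, where $0\le v\le k$. Then $n=p+B+1$ and $W(z)=W_0(z+v)$, with
$$ W_0(\zeta)=(-1)^p\,p!\,B!\ \zeta\prod_{l=1}^p\Bigl(1-\frac\zeta l\Bigr)\prod_{l=1}^B\Bigl(1+\frac\zeta l\Bigr). $$
Pairing factors with the same $l$ gives $|W_0(\zeta)|\le C\,p!\,B!\,M(B+1)^{k+1}$ for $|\zeta|\le k+1$. By Cauchy's estimate the same bound holds for each $|w_j|$. Lemma~6 now yields
\begin{equation}\label{eq:upper}
E\le C\,M(B+1)^{k+1}\,n^{-3/2}\,s^{p+B}\binom{p+B}{p}^{-1},
\end{equation}
with an extra factor $1/n$ if $w_k=0$.

Put $A(\beta)=s^{p+\beta}p^p\beta^\beta/(p+\beta)^{p+\beta}$, so that $A(b)=\Lambda$. By Stirling's formula,
$$ s^{p+B}\binom{p+B}p^{-1}\le C\sqrt{p+1}\,A(B). $$
Also $(\log A)'(\beta)=\log\frac{s\beta}{p+\beta}$. If $|B-b|\le k+1$, it follows that $A(B)\le(p+2)^C\Lambda$, and that $A(B)\le C\Lambda$ when $B\ge p/2$ as well.

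Choosing $B=\max\{\lfloor b\rfloor,k\}$ and $v=0$ proves the upper bound in \eqref{eq:general}. It also proves the one in \eqref{eq:sharp} for $p<2k$, since $m$ is then bounded.

For $p\ge2k$, choose $B=\lfloor b\rfloor-k\ge p/2$. As $W_0$ vanishes at $0,1,\ldots,k$, Rolle's theorem supplies $v\in(0,k)$ with $W_0^{(k)}(v)=0$, that is, $w_k=0$. This stencil has at most $p$ positive and $B+k\le q$ negative nodes. By \eqref{eq:upper}, it has $E\le Cp^{-5/2}p^{1/2}\Lambda$.
\end{proof}

The condition $w_k=0$ says that $\sigma_{n,n-k}(\vec\delta)=0$. It removes the leading error term in Theorem~2 of [2], and is the superconvergence condition of Sadiq and Viswanath [9].

A real-time system can obtain $p$ future samples by delaying its output. The next result gives the best accuracy that this can buy.

\begin{theorem}
Let $k\ge1$ and $\pi/3<\theta<\pi$. There is a constant $C=C(k,\theta)$ such that for all $p\ge1$,
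$$ \frac{(2\sin(\theta/2)-1)^p}{Cp^2}\le\mathcal E(p,\infty)\le\frac{C\,(2\sin(\theta/2)-1)^p}{p^2}. $$
The upper bound is achieved by an equally spaced stencil with $p/(2\sin(\theta/2)-1)+O(1)$ negative nodes.
\end{theorem}

\begin{proof}
Here $b=p/(s-1)$, so $sb/m=1$ and $sp/m=s-1$. Hence $\Lambda=(s-1)^p$, and \eqref{eq:sharp} applies with $L=1/(s-1)$. The stencil is the one constructed above.
\end{proof}

For example, at four samples per period the best exponential rate is $(\sqrt2-1)^p$, and it is reached with about $2.41p$ past samples. With only $p$ past samples, Theorem~2 gives the rate $(1/2)^p$.

One might instead measure the error on pure tones, by $\max_{[0,\theta]}|F|$. Since $E\le\sqrt\theta\max|F|$, our lower bounds remain valid. By Lemma~6, the upper bounds remain valid after multiplication by $\sqrt{m+2}$. Thus the exponential rates are the same for that measure, but we have not determined its exact power of $p$.

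\section*{The Bibliography}

\begin{enumerate}
\item G. Bard. ``Numerically Estimating Derivatives during Simulations.'' \emph{Proceedings of MSV'11.} CSREA Press, 2011. (pp. 341--347).
\item G. Bard and A. Basyrov. ``Error Bounds on Derivatives during Simulations.'' arXiv:1212.0280, 2012.
\item L. A. Wainstein and V. D. Zubakov. \emph{Extraction of Signals from Noise.} Prentice-Hall, 1962.
\item L. N. Trefethen and J. A. C. Weideman. ``Two Results on Polynomial Interpolation in Equally Spaced Points.'' \emph{J. Approx. Theory} 65, 1991. (pp. 247--260).
\item D. H. Mugler and W. Splettst\"osser. ``Difference Methods for the Prediction of Band-Limited Signals.'' \emph{SIAM J. Appl. Math.} 46, 1986.
\item W. Huang and H. Zhang. ``Sharp Rates for Optimal Recovery of Bandlimited Functions from Localized Oversampling.'' arXiv:2611.11461, 2026.
\item R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. ``Impossibility of Fast Stable Approximation of Analytic Functions from Equispaced Samples.'' \emph{SIAM Review} 53, 2011. (pp. 308--318).
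\item B. Ya. Levin. \emph{Distribution of Zeros of Entire Functions.} American Mathematical Society, 1964. (Chapter VII).
\item B. Sadiq and D. Viswanath. ``Finite Difference Weights, Spectral Differentiation, and Superconvergence.'' arXiv:1102.3203, 2011.
\end{enumerate}

\appendix

\section{Proof of Lemma 1}

Put $r=S/V$ and define the entire function
$$ H(z)=-i\int_0^\theta G(\tau)e^{-i(\theta-\tau)z}\,d\tau . $$
Inserting the definition of $G$ and integrating over $\tau$ first, we find for $z$ outside the contour that
\begin{equation}\label{eq:H}
H(z)=\frac1{2\pi i}\oint r(\zeta)\,\frac{e^{-i\theta z}-e^{-i\theta\zeta}}{z-\zeta}\,d\zeta=r(z)e^{-i\theta z}-Q(z).
\end{equation}
Here $Q$ is the sum of the principal parts of $r(z)e^{-i\theta z}$, a rational function vanishing at infinity. The identity $H=re^{-i\theta z}-Q$ extends to all $z$. Now set
$$ \psi=H'+\Bigl(i\theta+\frac{V'}V-\frac{S'}S\Bigr)H . $$
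The operator applied to $H$ here annihilates $re^{-i\theta z}$. By \eqref{eq:H}, the function $\psi$ is therefore \emph{rational} and vanishes at infinity.

Obtain $\tilde S$ from $S$ by keeping the leading coefficient $a$ and moving each zero $z_j$ to $\re z_j-i(1+|\im z_j|)$. On the real line, $|S|\le|\tilde S|$ and $|S'|\le K|\tilde S|$. For $|z|\ge1$, Jensen's formula gives
\begin{equation}\label{eq:tilde}
|\tilde S(z)|\le3^K|a|\prod_j\max\{|z|,|z_j|\}\le3^KS^\sharp(|z|).
\end{equation}

The zeros of $V$ are real, so $V'/V$ has negative imaginary part for $y>0$. Hence the rational function
$$ \Psi=\frac{S\,\psi}{\tilde S\,(V'/V-i)} $$
has no poles in $y>0$, and it vanishes at infinity. On the real line $|V'/V-i|\ge\max\{1,|V'/V|\}$, so that
$$ |\Psi|\le|H'+i\theta H|+(K+1)|H| $$
there. In particular $\Psi$ has no real poles. By Plancherel's theorem, its $L^2(\mathbb R)$ norm is at most $\sqrt{2\pi}\,(\theta+K+1)\|G\|$. Cauchy's formula for the half-plane and the Cauchy--Schwarz inequality then give
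\begin{equation}\label{eq:Psi}
|\Psi(z)|\le(\theta+K+1)\,\|G\|/\sqrt{2y}\qquad(y>0).
\end{equation}

Finally, consider $Y=He^{i\theta z}/r=1-Qe^{i\theta z}/r$. It tends to $1$ along $\Gamma$, and
$$ Y'=\frac{e^{i\theta z}\psi}{r}=e^{i\theta z}\,\Psi\,\frac{(V'-iV)\,\tilde S}{S^2}. $$
At the start of the path, $|H(z_0)e^{i\theta z_0}|\le\int_0^\theta|G(\tau)|e^{-\tau}d\tau\le\|G\|$. The lemma follows from $1\le|Y(z_0)|+\int_\Gamma|Y'|\,|dz|$ together with \eqref{eq:tilde} and \eqref{eq:Psi}. \hfill$\Box$

\section{Proof of Lemma 2}

\emph{Comparison with a grid.} Write the nonpositive nodes as $-\lambda_0>-\lambda_1>\cdots$ and the positive ones as $\mu_1<\mu_2<\cdots$. Admissibility gives
$$ \lambda_j\ge j,\qquad\mu_l\ge l-1,\qquad\lambda_j+\mu_l\ge j+l . $$
Let $v$ be the least of $1$ and the numbers $\lambda_j-j$. Then $0\le v\le1$, $\lambda_j\ge j+v$ and $\mu_l\ge l-v$. Match $-\lambda_j$ with $-j-v$, and $\mu_l$ with $l-v$. In this way the nodes are matched with distinct points of the grid $\mathcal G=(\mathbb Z-v)\cap[-q-1,p+1]$.

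Fix $g_*\in\mathcal G$ with $|g_*|\le\frac12$. A node $\delta$ matched with $g\ne g_*$ has the sign of $g$, and $|\delta|\ge|g|\ge\frac12$. Let $W_1$ be the product of the factors $z-\delta$ over these nodes. Then either $W=W_1$, or $W=(z-\delta_*)W_1$ for one remaining node $\delta_*$.

\medskip
\emph{Normalization.} Put $\kappa=W_1'(0)/W_1(0)$, and choose $x_0=\pm\frac14$ so that $\kappa x_0\le0$. Since $0<1-x_0/\delta\le e^{-x_0/\delta}$ for each zero $\delta$ of $W_1$,
$$ |W_1(x_0)|\le e^{-|\kappa|/4}|W_1(0)| . $$
If $\delta_*$ exists, then $\delta_*W_1(0)=-w_0$ and $W_1(0)=w_1-\kappa w_0$. Hence
$$ (1+|\delta_*|)\,|W_1(x_0)|\le e^{-|\kappa|/4}(1+|\kappa|)N\le4N . $$
If it does not, then $|W_1(x_0)|\le N$. In both cases,
\begin{equation}\label{eq:W1}
|W(z)|\le4N\,|z|\,|W_1(z)/W_1(x_0)| .
\end{equation}

\emph{Moving the nodes to the grid.} Put $\zeta=z-x_0$ and $\phi(u)=\log^+|1-\zeta/u|$. The function $w\mapsto\max\{1,|1-\zeta w|\}$ is convex on $\mathbb R$ and least at $0$. So $\phi$ is a nonincreasing function of $|u|$ on each half-line, and $\phi(\delta-x_0)\le\phi(g-x_0)$ whenever $\delta$ is matched with $g\ne g_*$.

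There is a further gain when few nodes are near $0$. Let $X=\min\{D,|\zeta|,q\}$, and suppose $X\ge8$. At least $X/8-2$ grid points satisfy $-X/8\le g-x_0\le-1$. None of them is $g_*$, and each has $\phi(g-x_0)\ge\log(7|\zeta|/X)$. With at most $k-1$ exceptions, each is either unmatched or matched with a node $\delta$ of modulus at least $X$. For such a node, $\phi(\delta-x_0)\le\log(3|\zeta|/X)$. Each of these points therefore gains at least $\log(7/3)$. It follows, for any value of $X$, that
\begin{equation}\label{eq:grid}
\log|W_1(z)/W_1(x_0)|\le\sum_{g\in\mathcal G,\ g\ne g_*}\phi(g-x_0)-\eta X+C .
\end{equation}

\emph{From the sum to the integral.} Write
$$ \phi(u)=\log^+\frac{|\zeta|}{|u|}+\chi(u),\qquad\chi(u)=\log\frac{\max\{|u|,|u-\zeta|\}}{\max\{|u|,|\zeta|\}} . $$
The first term is convex on each half-line. Since $\max\{|u|,|u-\zeta|\}\ge|\zeta|/2$, the function $\chi$ has Lipschitz constant $2/|\zeta|$ on $[-|\zeta|,|\zeta|]$. On each of the two remaining half-lines it is monotone, with values in $[0,\log2]$. Its total variation is thus at most $6$.

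Let $I_g$ be the unit interval centered at $g-x_0$. If $|g-x_0|\ge1$, convexity shows that $\phi(g-x_0)$ is at most $\int_{I_g}\phi$ plus the variation of $\chi$ on $I_g$. There are at most two other grid points, and $g_*$ is one of them. Each has $\int_{I_g}\phi\ge\log(|\zeta|/3)$, while $\phi(g-x_0)\le\log(5|\zeta|)$ for $g\ne g_*$. Summing,
$$ \sum_{g\ne g_*}\phi(g-x_0)\le\int_{-q-2}^{p+2}\phi(u)\,du-\log|\zeta|+C . $$
The integral over $[-q,p]$ is $U(\zeta)$. Because $\phi(u)\le\log(1+|\zeta|/|u|)$ and $q\ge p$, each end piece is at most $2\log(1+|\zeta|/(p+1))+1$. Combining this with \eqref{eq:W1}, \eqref{eq:grid} and $|z|/2\le|\zeta|\le2|z|$ proves the lemma. \hfill$\Box$

\section{Proof of Lemma 3}

Put $K=k+d$. Each zero $z_j$ of $S$ satisfies $1+|z_j|\le(2+|z|)|z-z_j|$. Hence $|S(z)|\ge(2+|z|)^{-K}S^\sharp(1)$. Also $S^\sharp(|z|)\le|z|^KS^\sharp(1)$ and $S^\sharp(1)\ge N$. The first estimate follows.

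Now let $d=0$. The interval $[-D,D]$ contains at least $k$ nodes. By Rolle's theorem, for $j\le k-2$ the polynomial $P=W^{(j)}$ has only real zeros, and one of them is in $[-D,D]$. If $P(0)\ne0$, Laguerre's identity gives
$$ P'(0)^2-P(0)P''(0)=P(0)^2\sum_{P(u)=0}u^{-2}\ge P(0)^2/D^2 . $$
It follows in all cases that $|P(0)|\le D|P'(0)|+D^2|P''(0)|$. The numbers $a_j=|w_j|D^j$ therefore satisfy $a_j\le C(a_{j+1}+a_{j+2})$. By downward induction,
$$ a_j\le C(a_{k-1}+a_k)\qquad(0\le j\le k). $$

Put $T=|w_{k-1}||z|^{k-1}+|w_k||z|^k$. For $|z|\ge D$ we obtain
$$ T\ge\eta\,(|z|/D)^{k-1}N,\qquad\sum_{j\le k-2}|w_j||z|^j\le C\,(D/|z|)\,T . $$
The $w_j$ are real and $|z|\le C_0y$, so $|w_{k-1}z^{k-1}+w_kz^k|\ge\eta T$. Thus there is a constant $C_1$ such that $|z|\ge C_1D$ implies $|S(z)|\ge\eta T$ and $S^\sharp(|z|)\le CT$. This proves the second estimate when $|z|\ge C_1D$. When $|z|<C_1D$, it follows from the first. \hfill$\Box$

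\section{Proof of Lemma 4}

Let $z=\gamma(y)$ and $\beta=p+2\xi$, so that $p\le\beta\le q$. The point $z$ is the apex of an isosceles triangle with base $[-\beta,p]$. Let $\varrho$ be the length of its equal sides and $\alpha$ its apex angle. Then
\begin{equation}\label{eq:triangle}
2\sin\frac\alpha2=\frac{p+\beta}\varrho,\qquad\varrho^2-\beta^2=y^2-2p\xi-3\xi^2\ge0,\qquad y\le\varrho\le p+2y .
\end{equation}
On the hyperbola $\varrho=\beta$, and on the vertical part $\beta=q$.

The quantity $|z-u|^2-u^2=|z|^2+2\xi u$ is nondecreasing in $u$, and equals $\varrho^2-\beta^2$ at $u=-\beta$. So $|1-z/u|\ge1$ on $[-\beta,p]$, and $|1-z/u|\le1$ on the rest of $[-q,p]$. Integrating,
\begin{equation}\label{eq:U}
U(\gamma(y))=\int_{-\beta}^p\log\Bigl|1-\frac zu\Bigr|\,du=\alpha y+p\log\frac\varrho p+\beta\log\frac\varrho\beta ,
\end{equation}
where the middle term is $0$ if $p=0$. The partial derivatives of this integral with respect to $x$, $y$ and $\beta$ are $0$, $\alpha$ and $\log(\varrho/\beta)$. The last vanishes wherever $\beta$ varies. Therefore $\Phi'=\alpha-\theta$, and $|\Phi'|\le\pi$.

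Next, the function $\log^+|1-z/u|$ is Lipschitz in $x$, with derivative at least $-\max\{0,u-x\}/|z-u|^2$. So at almost every $x<0$,
$$ -\frac{\partial U}{\partial x}\le\int_x^p\frac{u-x}{|z-u|^2}\,du=\log\frac{|z-p|}y . $$
Integrating from $\gamma(y)-\ell$ to $\gamma(y)$ completes part (1).

On the hyperbola we have $\beta'=2y/(p+3\xi)$ and $\cos(\alpha/2)=y/\beta$. Differentiating \eqref{eq:triangle} gives $\alpha'=-2p/(\beta(p+3\xi))$. On the vertical part, $\alpha'=-(p+q)/\varrho^2$. Thus $\Phi'$ is continuous, and away from the junction
\begin{equation}\label{eq:concave}
\Phi''\le-\frac p{\varrho^2}\le-\frac p{(p+2y)^2} .
\end{equation}
In particular $\Phi$ is concave.

Suppose $m>0$, and put $y_*=\frac m2\cot\frac\theta2$. The point $(p-b)/2+iy_*$ is the apex of the isosceles triangle with base $[-b,p]$, apex angle $\theta$ and equal sides $m/s$. By \eqref{eq:Lambda} we have $m/s\ge b$, with equality unless $b=q$. This point is therefore $\gamma(y_*)$. Hence $\Phi'(y_*)=0$, and \eqref{eq:U} gives
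$$ \max\Phi=\Phi(y_*)=p\log\frac m{sp}+b\log\frac m{sb}=-\log\Lambda . $$
By \eqref{eq:triangle},
$$ 2\sin(\alpha/2)\le\min\{1+p/y,\ (p+q)/y\}. $$
We use the first bound if $s>1$. We use the second if $s\le1$, in which case $p+q=m$. Either way $\Phi'\le-\eta$ for $y\ge Cm$, which proves part (2).

If $m=0$, then $p=0$, $s>1$ and $\Lambda=1$. Here $\Phi(0+)=0$ and $\Phi'\le\pi/3-\theta<0$, so part (2) holds again.

In part (3), $y_*$ is comparable to $p$, so \eqref{eq:concave} gives $\Phi''\le-\eta/p$ on $(0,2y_*]$. This yields the quadratic bound on that interval, and concavity yields the linear bound beyond it. \hfill$\Box$

\section{Proof of Lemma 5}

Put $K=k+d$ and consider the $K+1$ paths
$$ \Gamma_\ell=\{\gamma(y)-\ell:\ y\ge3\},\qquad\ell=4,8,\ldots,4(K+1). $$
A point within distance $1$ of $\gamma(y)-\ell$ has the form $\gamma(y')-\ell'$, with $|y'-y|\le1$ and $|\ell'-\ell|\le1+1/\sqrt3<2$. The unit neighborhoods of these paths are therefore disjoint, and one of them contains no zero of $S$. Let $\Gamma$ be the corresponding path. On it, $y\le|z|\le Cy$ and $|dz|\le2\,dy$.

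Apply Lemma~2 on the unit circle about a point $z\in\Gamma$. The points at which $U$ is evaluated have the form $\gamma(y')-\ell''$, with $|y'-y|\le1$ and $0\le\ell''\le C$. Lemma~4(1) and Cauchy's estimate give
\begin{equation}\label{eq:onpath}
e^{-\theta y}\bigl(|W(z)|+|W'(z)|\bigr)\le CN\,M(y)^C\exp\bigl(\Phi(y)-\eta\min\{D,y,q\}\bigr).
\end{equation}

To prove \eqref{eq:main}, use Lemma~1 with $V=z^{k+1}W$, so that $G=F/k!$ by \eqref{eq:F}. Since $q\ge(p+1)/2$,
$$ \min\{D,y\}\le(1+y/q)\min\{D,y,q\}\le CM(y)\min\{D,y,q\}. $$
Consequently $\min\{D,y\}^{4k}e^{-\eta\min\{D,y,q\}}\le CM(y)^{4k}$. By \eqref{eq:onpath} and the second estimate of Lemma~3, the integrand in Lemma~1 is at most
$$ C\,y^{-1/2}\,y^{k+1}\,y^{1-k}M(y)^Ce^{\Phi(y)}=C\,y^{3/2}M(y)^Ce^{\Phi(y)} . $$
Because $|S(z)|\le S^\sharp(|z|)$, the term $|V(z_0)/S(z_0)|$ is at most a constant times this bound at $y=3$. Since $|\Phi'|\le\pi$, that is at most a constant times the integral of the bound over $[3,4]$. This proves \eqref{eq:main}.

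To prove \eqref{eq:defect}, take $V=z^{k+2}W$ instead. Then $G'=-iF/k!$, and $G(0)=0$ because $S/V=O(z^{-2})$. So $G=-iF_1/k!$. The same argument, using the first estimate of Lemma~3, gives \eqref{eq:defect}. \hfill$\Box$

\section{Proof of Lemma 6}

Apply \eqref{eq:H} with $r=1/W$ and with $\tau$ in place of $\theta$. Then $WQ$ is the polynomial that interpolates $e^{-i\tau z}$ at the nodes, so $F(\tau)=(WH)^{(k)}(0)$. Explicitly,
$$ F(\tau)=-i\,k!\sum_{j=0}^kw_{k-j}\int_0^\tau G(u)\frac{(-i(\tau-u))^j}{j!}\,du , $$
where $G(u)$ is the divided difference of $e^{-iuz}$ at the nodes. For unit spacing,
$$ |G(u)|=\frac{|2\sin(u/2)|^{n-1}}{(n-1)!}. $$
Put $a=\frac12\cot(\theta/2)>0$. Concavity of $\log\sin$ gives $2\sin(u/2)\le se^{-a(\theta-u)}$ on $[0,\theta]$. Therefore, for $0\le\tau\le\theta$,
$$ |F(\tau)|\le\frac{k!\,s^{n-1}}{(n-1)!}\,e^{-a(n-1)(\theta-\tau)}\sum_{j=0}^k\frac{|w_{k-j}|}{(a(n-1))^{j+1}} . $$
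The exponential factor is at most $1$, and its $L^2(0,\theta)$ norm is at most $Cn^{-1/2}$. Both assertions follow. \hfill$\Box$

\end{document}
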